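# A Finite-Time Geiringer-like Theorem for POMDPs with Recombination Over Arbitrary Set Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Geiringer-like theorem of Mitavskiy and He gives the frequency of a schema of Monte-Carlo rollouts after two limits: infinitely many recombinations, followed by infinite inflation of the population. Its answer depends on the similarity relation only through the transitive closure. We remove both limits. For a regular population with $N$ states, a notion that includes every inflated population, we give a closed formula for the schema frequencies at every time, in terms of heat kernels of the similarity graph. The formula predicts the expected frequencies with error $O(1/N)$, uniformly in time, and this order is optimal. The earlier theorem is its value at time infinity. We also prove that the whole population reaches its stationary distribution after $\Theta(N\log N)$ recombinations.

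## 1 Introduction

Monte-Carlo tree search evaluates actions from a sample of simulated plays, called rollouts. When information is incomplete, the sample can be enriched by recombining rollouts at similar states. Mitavskiy, Rowe and Cannings [2] computed the long-term outcome of this process when similarity is an equivalence relation, obtaining a non-homologous analogue of Geiringer's theorem [1]. Mitavskiy and He [3] allowed similarity to be any set cover. Algorithms based on the limit are described in [4].

The theorem of [3] gives no rate for either of its limits. The limit also forgets which states are similar and how strongly. If the cover is connected, it assigns the same value to every action. The finer information carried by a cover is visible only at finite times, and these are the subject of the current paper.

For homologous recombination of strings of a fixed length, explicit solutions are known [5], and Caputo and Parisi [6] proved approximation results that are uniform in time. Unequal crossover of a single repeated unit was studied for infinite populations in [7]. Counting sequences with prescribed transitions, which underlies the stationary distribution, is classical [8]. Anari [9] proved rapid mixing of a different chain on Eulerian tours, which splits a tour and then repairs it. These results do not apply to the chain of [3], whose rollouts change length and can become arbitrarily long.

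## 2 Mathematical Framework and Notation

### 2.1 Set Covers, Rollouts and Recombination Operators

A *rollout* $(\alpha,x_1,\dots,x_H,f)$ consists of an action, $H\ge1$ states and a terminal label. The number $H$ is its *height*. A *population* $P$ is a sequence of $b$ rollouts in which all states and terminal labels are formally distinct. Let $S$ be the set of its states and put $N=|S|$.

Fix a set cover $\mathcal C$ of $S$. Two states are *similar* if some $O\in\mathcal C$ contains both. The blocks of the transitive closure of this relation are called *classes*, and $\overline O$ is the class containing $O$. The matrix $\Pi$ averages a vector over each class. A *pair* is a set $e=\{x,y\}$ of two distinct states of one class. Its transposition, or the matrix of that transposition, is written $\tau_e$.

**Definition 2.1** ([3]). The *single swap* $\nu_e$ interchanges the states $x$ and $y$. If they lie in different rollouts, the *one-point crossover* $\chi_e$ interchanges the suffixes beginning at $x$ and at $y$. Otherwise $\chi_e$ does nothing, and we say that it is *blocked*.

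Both operators are involutions. We write $[P]$ for the set of populations reachable from $P$ by operators at similar pairs.

### 2.2 Recombination Rates

**Definition 2.2.** *Rates* are symmetric nonnegative $S\times S$ matrices $A,B$ that vanish at dissimilar states. The chain $X_n$ starts at $X_0=P$. In each step it applies $\chi_e$ with probability $A(e)/N$, applies $\nu_e$ with probability $B(e)/N$, and otherwise applies the identity. Put
$$D_A=\operatorname{diag}(A\mathbf 1),\qquad \Delta_A=D_A-A,$$
and likewise for $B$.

This is the chain of [3] with one operator per step. The rates can express degrees of similarity. Diagonal rates do not affect the chain, but they are convenient in Example 2.1.

**Definition 2.3.** For $K\ge2$, the triple $(P,A,B)$ is *$K$-regular* if the following hold.

- (R1) All heights in $P$ are at most $K$.
- (R2) The entries of $A$ and $B$ are at most $K/N$, the row sums of $A$ are at least $1/K$, and the identity has probability at least $1/K$.
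- (R3) $v^T\Delta_Bv\ge\|v-\Pi v\|_2^2/K$ for every vector $v$.

It follows that $b\ge N/K$ and that every class has at least $N/K^2$ states.

**Example 2.1** (Inflation). Take any population $P$ and any cover. Let $A,B$ be positive exactly at similar states, including the diagonal, with all their entries together summing to at most $|S|$. The inflation $P_m$ consists of $m$ formally distinct copies of each rollout. Give it the rates $A\otimes E_m$ and $B\otimes E_m$, where $E_m$ is the $m\times m$ matrix with entries $1/m$. Conditions (R1) and (R2) are immediate, and (R3) follows from
$$\Delta_{B\otimes E_m}=\Delta_B\otimes E_m+D_B\otimes(I-E_m).$$
So $P_m$ is $K$-regular with $K$ independent of $m$.

**Example 2.2** (No inflation). Suppose that the heights are at most $H$, that $\mathcal C$ has at most $r$ sets, and that these sets and their nonempty pairwise intersections have at least $\delta N$ states. Let the rates at similar states lie in $[\delta/N,1/(2N)]$. Then we may take $K=K(H,r,\delta)$. Indeed, $v^T\Delta_Bv\ge\delta^2\sum_{x\in O}(v(x)-\bar v_O)^2$ for each $O$, where $\bar v_O$ is the mean on $O$. Comparing the means of overlapping sets gives (R3).

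## 3 Geiringer-like Theorems in Finite Time

### 3.1 The Main Idea of the Current Work

Think of a rollout as a sequence of links joined at states. A swap moves the incoming and outgoing links of a state together, while a crossover moves only the incoming link. The ends of the links therefore perform random walks on the similarity graph. A recombined rollout is read off by asking which links currently meet.

Treating these meetings as independent gives a matrix product. We estimate its error by following it backwards along the chain, a standard method for mean-field limits [10, 11]. The error depends on how often crossovers are blocked, so the main task is to show that the rollouts stay short at all times.

### 3.2 Schemata and Junction Matrices

A *schema* of height $k\ge1$ is $h=(\alpha,O_1,\dots,O_k,\omega)$, where $O_i\in\mathcal C$ and $\omega$ is either $\#$ or a set of terminal labels. A rollout *fits* $h$ if its action is $\alpha$ and its $i$th state lies in $O_i$ for $i\le k$. Unless $\omega=\#$, it must also end immediately afterwards with a label in $\omega$. In $P_m$, a set or label stands for all its copies. Let $\varphi_h(Q)$ be the fraction of rollouts of a population $Q$ that fit $h$.

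Put $\sigma_Q(x,y)=1$ if $y$ immediately follows $x$ in $Q$, and $0$ otherwise. Let $p_Q$ be the indicator of the first states of rollouts with action $\alpha$. Let $z_Q=\mathbf 1$ if $\omega=\#$, and otherwise let $z_Q$ be the indicator of the states followed by a label in $\omega$.

**Definition 3.1.** For $g:S\to[0,1]$, the *junction matrix* is $J_t^g=\operatorname{diag}(d_t)+R_t$, where
$$d_t=e^{-t(\Delta_B+D_A)}g,\qquad R_t=\int_0^t e^{-(t-s)(\Delta_A+\Delta_B)}A\operatorname{diag}(d_s)\,e^{-(t-s)\Delta_B}\,ds .$$
Write $J_t^O$ when $g=\mathbf 1_O$, and $W_t$ when $g=\mathbf 1$. Define
$$F_t(h)=\frac1b\,p_P^T\,J_t^{O_1}\sigma_PJ_t^{O_2}\sigma_P\cdots\sigma_PJ_t^{O_k}\,z_P. \tag{1}$$

Informally, $J_t^O(x,y)$ is the chance that the link which first entered $x$ and the link which first left $y$ meet in $O$ at time $t$. Note that $F_0(h)=\varphi_h(P)$.

### 3.3 The Statement of the Theorems

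From now on $(P,A,B)$ is $K$-regular. The positive constants $C,c$, and those in $O(\cdot)$, depend only on $K$ and may change from line to line.

**Theorem 3.1** (The Finite-Time Geiringer-like Theorem). *For every $n\ge0$ and every schema $h$ of height $k$,*
$$\big|\mathbb E\varphi_h(X_n)-F_{n/N}(h)\big|\le\frac{Ck^3}{N},\qquad
\Big(\mathbb E\big|\varphi_h(X_n)-F_{n/N}(h)\big|^2\Big)^{1/2}\le\frac{Ck}{\sqrt N}+\frac{Ck^3}N .$$
*Moreover, $|F_t(h)-F_\infty(h)|\le Cke^{-t/(2K)}$, where*
$$F_\infty(h)=\frac{\mathrm{Order}(\alpha\downarrow\overline{O_1})}{b}\;\prod_{i=1}^k\frac{|O_i|}{|\overline{O_i}|}\;\prod_{i=2}^k\frac{\mathrm{Order}(\overline{O_{i-1}}\downarrow\overline{O_i})}{|\overline{O_{i-1}}|}\;\cdot\frac{\mathbf 1_{\overline{O_k}}^Tz_P}{|\overline{O_k}|}. \tag{2}$$
*Here $\mathrm{Order}(u\downarrow v)$ is the number of times that $v$ immediately follows $u$ in $P$.*

Expression (2) is the limiting frequency of [3].

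**Theorem 3.2** (Mixing of the Whole Population). *Let $\mathrm{dist}(n)$ be the total variation distance between the law of $X_n$ and the uniform distribution on $[P]$. For $N\ge N_0(K)$ and $n\ge CN\log N$ we have $\mathrm{dist}(n)\le1/N$. For $n\le N\log N/(4K)$ we have $\mathrm{dist}(n)=1-o(1)$ as $N\to\infty$.*

**Corollary 3.3.** *In Example 2.1, $F_t(h)$ does not depend on $m$. Let $\Phi(P_m,h,n)=\frac1n\sum_{j<n}\varphi_h(X_j)$. Then*
$$\Big|\lim_{n\to\infty}\Phi(P_m,h,n)-F_\infty(h)\Big|\le Ck^3/m .$$
*If instead $m\to\infty$ and $n/(m|S|)\to t\in(0,\infty]$ jointly, then $\Phi(P_m,h,n)$ converges in mean square to $t^{-1}\int_0^tF_s(h)\,ds$, read as $F_\infty(h)$ when $t=\infty$.*

The limit in $n$ is the mean of $\varphi_h$ over $[P_m]$. It is therefore the same for all the recombination distributions allowed in [3], and the first assertion is a quantitative form of their iterated limit.

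**Corollary 3.4.** *Assign payoffs in $[0,1]$ to the terminal labels. Let $z_P(x)$ be the payoff of the label following $x$, or $0$ if there is none. The expected total payoff of the rollouts of $X_n$ with action $\alpha$, divided by $b$, is*
$$b^{-1}p_P^T(I-W_t\sigma_P)^{-1}W_tz_P+O(N^{-1}\log^4(2N)),\qquad t=n/N .$$

**Example 3.1** (The cover matters). Let $P$ consist of $(\alpha_i,x_i,f_i)$ for $i=1,2,3$, with distinct actions. Take the cover $\{\{x_1,x_2\},\{x_2,x_3\}\}$, with or without the extra set $\{x_1,x_3\}$. For $h=(\alpha_1,\{x_2,x_3\},f_3)$, both covers give $F_\infty(h)=2/27$. However, $F_t(h)=tA(x_1,x_3)/3+O(t^2)$ as $t\to0$, and the linear term is present only with the extra set.

**Example 3.2** (The order $1/N$ is optimal). Let $P$ be the single rollout $(\alpha,x,y,f)$, let $\mathcal C=\{S\}$, and let all rates be $1/4$. Then $W_t=e^{-t/2}I+(1-e^{-t/2})\Pi$. With $w=(1-e^{-t/2})/2$, formula (1) gives frequency $w$ to height $1$ and frequency $(1-w)^2w^{k-2}$ to height $k\ge2$.

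In $P_m$, with $m\ge2$, crossovers can transfer a unit of height between rollouts and can exchange terminal labels. Swaps permute the states freely. The stationary heights therefore form a uniform composition of $N=2m$ into $m$ positive parts. Height $1$ has stationary frequency $(m-1)/(2m-1)$, which differs from $F_\infty=1/2$ by $1/(2N-2)$.

### 3.4 Estimates for the Junction Matrices

Put $\gamma=1/(2K)$. For a matrix $J$, write $\chi_eJ=\tau_eJ$ and $\nu_eJ=\tau_eJ\tau_e$.

**Lemma 3.5.** *Let $g:S\to[0,1]$, $J=J_t^g$ and $R_\infty=\Pi\operatorname{diag}(\Pi g)$.*

*(a) For $\Delta=\Delta_B$ or $\Delta_A+\Delta_B$, the absolute row and column sums of $e^{-t\Delta}-\Pi$ are $O(e^{-\gamma t})$.*

*(b) $J$ is nonnegative, with row and column sums at most $1$, and $0\le d_t\le e^{-t/K}$. If $g=\mathbf 1$, the sums equal $1$ and $d_t\ge e^{-Kt}$.*

*(c) The entries of $R_t-R_\infty$, $R_t'$ and $R_t''$ are $O(e^{-\gamma t}/N)$. Those of $d_t'$ and $d_t''$ are $O(e^{-\gamma t})$.*

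*(d) The matrix $\sum_e\big[A(e)(\chi_eJ-J)+B(e)(\nu_eJ-J)\big]-J'$ has entries whose absolute values sum to $O(e^{-\gamma t})$.*

*Proof.* (a) Let $\Pi v=0$, $\|v\|_\infty\le2$ and $v_t=e^{-t\Delta}v$. By (R3), $\|v_t\|_2\le2\sqrt Ne^{-t/K}$. By (R2) and Cauchy–Schwarz,
$$v_t'(x)=-\Delta(x,x)v_t(x)+O(e^{-t/K}).$$
If $x$ is alone in its class, then $v_t(x)=0$. Otherwise (R3) gives $\Delta(x,x)\ge\gamma$. Hence $\|v_t\|_\infty=O(e^{-\gamma t})$. This bounds the row sums, and the matrix is symmetric.

(b) The semigroup defining $d_t$ is that of a random walk killed at a rate in $[1/K,K]$. This gives the bounds on $d_t$. We have
$$d'=-(\Delta_B+D_A)d,\qquad R'=-(\Delta_A+\Delta_B)R-R\Delta_B+A\operatorname{diag}(d). \tag{3}$$
Summing rows and columns gives $J\mathbf 1=e^{-t(\Delta_A+\Delta_B)}g$ and $J^T\mathbf 1=e^{-t\Delta_B}g$.

(c) For a class $Y$, equation (3) gives $\int_0^\infty\mathbf 1_Y^TD_Ad_s\,ds=\mathbf 1_Y^Tg$. Thus $R_\infty=\int_0^\infty\Pi A\operatorname{diag}(d_s)\Pi\,ds$. The entries of $A\operatorname{diag}(d_s)$ are at most $Ke^{-s/K}/N$. By (a), those of $R_t-R_\infty$ are at most
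$$\frac CN\Big(\int_0^te^{-\gamma(t-s)-s/K}ds+e^{-t/K}\Big)=O(e^{-\gamma t}/N).$$
The remaining bounds follow from (3), since both Laplacians annihilate $R_\infty$ on either side.

(d) Write $\tau_e=I-\xi_e\xi_e^T$ with $\xi_e=\delta_x-\delta_y$. Then $\sum_eA(e)\xi_e\xi_e^T=\Delta_A$, and likewise for $B$. The crossover terms sum to $-\Delta_AJ$. The swap terms sum to
$$-\operatorname{diag}(\Delta_Bd)-\Delta_BR-R\Delta_B+\sum_eB(e)(\xi_e^TR\xi_e)\xi_e\xi_e^T .$$
By (3), only the last sum remains after subtracting $J'$. Now use (c), $R_\infty\xi_e=0$ and $\sum_eB(e)\le KN$. ∎

In particular $J_\infty^O=(|O|/|\overline O|^2)\mathbf 1_{\overline O}\mathbf 1_{\overline O}^T$, which turns (1) into (2). Replacing the factors of (1) by their limits one at a time proves the bound on $|F_t-F_\infty|$.

**Lemma 3.6.** *There is $\rho=\rho(K)<1$ such that $\mathbf 1^T(\sigma_PW_t)^{k-1}\mathbf 1\le CN\rho^k$ for all $k\ge1$ and $t\in[0,\infty]$.*

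*Proof.* Write $\sigma=\sigma_P$ and $W=W_t$. Let $v_1,\dots,v_H$ be the values of $v$ along a rollout, with $v_0=v_{H+1}=0$. Then
$$\sum v_i^2-\sum v_iv_{i+1}=\tfrac12\sum(v_{i+1}-v_i)^2\ge\eta\sum v_i^2,\qquad\eta=1/(2K^2).$$
So $v^T(I-\sigma)v\ge\eta\|v\|_2^2$.

If $w=v-\sigma\Pi v$, taking the scalar product with $\Pi v$ gives $\|\Pi v\|_2\le\|w\|_2/\eta$. Hence $\|v\|_2\le2\|w\|_2/\eta$. By Lemma 3.5 there is $t_0=t_0(K)$ with $\|W-\Pi\|_2\le\eta/4$ for $t\ge t_0$. For these $t$ we get $\|v-\sigma Wv\|_2\ge\eta\|v\|_2/4$.

For $t\le t_0$ put $\varepsilon=e^{-Kt_0}$. The matrix $W-\varepsilon I$ is nonnegative with row and column sums $1-\varepsilon$, so its norm is at most $1-\varepsilon$. Therefore $v^T(I-\sigma W)v\ge\varepsilon\eta\|v\|_2^2$.

Thus there is $\zeta=\zeta(K)>0$ with $\|(I-\lambda\sigma W)^{-1}\|_2\le1/\zeta$ for all $t$ and all $\lambda\in[1,1+\zeta]$. The spectral radius of $\sigma W$ is at most $1$ and, by Perron–Frobenius, is an eigenvalue. So it is less than $1/(1+\zeta)$. The Neumann series now gives $\sum_j(1+\zeta)^j\mathbf 1^T(\sigma W)^j\mathbf 1\le N/\zeta$, and its terms are nonnegative. ∎

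### 3.5 Following the Formula Along the Chain

For a population $Q$ on $S$ with heights $H_i$, put $V(Q)=N^{-1}\sum_iH_i^2$. This is at most the largest height. From $Q$, the chain picks a pair inside one rollout with probability at most $KV(Q)/N$.

A *count of length $k$* is a function
$$U_t(Q)=p_Q^TJ_1\sigma_QJ_2\cdots\sigma_QJ_kz_Q,\qquad J_i=J_t^{g_i}.$$
Here $p_Q$ and $z_Q$ are as in Section 3.2. We also allow $p_Q=\mathbf 1$, and a payoff vector $z_Q$ as in Corollary 3.4.

An unblocked $\chi_e$ changes $(p,\sigma,z)$ to $(\tau_ep,\sigma\tau_e,z)$. The swap $\nu_e$ changes it to $(\tau_ep,\tau_e\sigma\tau_e,\tau_ez)$. So applying either operator $\theta$ to $Q$ amounts to replacing every $J_i$ by $\theta J_i$.

Put $E_i=\theta J_i-J_i$. Let $u_i^T$ and $v_i$ be the parts of the product $U_t(Q)$ to the left and right of $J_i$. Their entries lie in $[0,1]$. Define the linear term $\Lambda(\theta)=\sum_iu_i^TE_iv_i$.

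Since $\theta R_\infty=R_\infty$, Lemma 3.5 gives, entry by entry,
$$|E_i|\mathbf 1,\ |E_i|^T\mathbf 1\ \le\ Ce^{-\gamma t}w_e,\qquad w_e=\delta_x+\delta_y+\mathbf 1/N. \tag{4}$$

**Lemma 3.7.** *Let $\theta$ be $\chi_e$ or $\nu_e$.*

*(a) Both $U_t(\theta Q)-U_t(Q)$ and $\Lambda(\theta)$ are $O(ke^{-\gamma t})$.*

*(b) If the states of $e$ lie in different rollouts, these two quantities differ by $O(k^3e^{-\gamma t}/N)$.*

*(c) $\big|\mathbb E[U_t(X_{j+1})\mid X_j=Q]-U_{t+1/N}(Q)\big|\le C(k^3+kV(Q))e^{-\gamma t}/N$.*

*Proof.* For (a), replace the factors one at a time and use (4).

For (b), telescope twice. The difference is a sum over $i<j$ of terms $u^TE_iME_jv_j$, where $u$ has entries in $[0,1]$ and $M=\sigma_QJ_{i+1}\cdots J_{j-1}\sigma_Q$. By (4), each term is at most $Ce^{-2\gamma t}w_e^TMw_e$ in absolute value.

The entries of $R_t$ are $O(1/N)$. This bound survives multiplication on either side by nonnegative matrices with row and column sums at most $1$. Hence $M\le\sigma_Q^{j-i}+Ck/N$ entrywise. The matrix $\sigma_Q^{j-i}$ vanishes on $e\times e$, so $w_e^TMw_e=O(k/N)$. This proves (b).

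For (c), use (a) for pairs inside a rollout and (b) for the other pairs. Up to the stated error, the expected increment of $U_t$ is the expectation of $\Lambda(\theta)$. By Lemma 3.5(d), that expectation is $U_t'(Q)/N+O(ke^{-\gamma t}/N)$. Finally, Lemma 3.5(c) gives $U_t''=O(k^2Ne^{-\gamma t})$, and Taylor's formula applies. ∎

Apply the lemma to the sequence $U_{t+(n-j)/N}(X_j)$, $0\le j\le n$. We obtain
$$U_t(X_n)=U_{t+n/N}(P)+M+D. \tag{5}$$
Here $M$ is the final value of a mean-zero martingale whose increment from time $j$ is $O(ke^{-\gamma(n-1-j)/N})$, and
$$|D|\le\frac CN\sum_{j<n}e^{-\gamma(n-1-j)/N}\big(k^3+kV(X_j)\big). \tag{6}$$
Orthogonality of the increments and Azuma's inequality give
$$\mathbb EM^2\le Ck^2N,\qquad \Pr(|M|\ge\lambda k\sqrt N)\le2e^{-c\lambda^2}. \tag{7}$$

### 3.6 The Rollouts Stay Short: Deriving Theorem 3.1

In the lemmas that follow, $N$ is large in terms of $K$. Call a quantity *negligible* if it is at most $Ce^{-c\log^2N}$. Polynomial multiples of negligible quantities are negligible.

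**Lemma 3.8.** *There is $C_0=C_0(K)$ such that, for each $n$, the following holds outside an event of negligible probability. If $V(X_j)\le N^{1/4}$ for all $j\ge0$ with $n-2N^2\le j<n$, then $V(X_n)\le C_0$.*

*Proof.* Consider the counts $Z_t^k(Q)=\mathbf 1^T(\sigma_QW_t)^{k-1}\mathbf 1$, which are nonincreasing in $k$. Since $Z_0^k=\sum_i(H_i-k+1)_+$, we have for every $l$
$$NV\le2\sum_{k<l}Z_0^k+2(Z_0^l)^2. \tag{8}$$
Choose $L=O(\log N)$ with $N\rho^L\le1$, and put $l=2L+1$.

Apply (5) to $Z_t^k(X_j)$ for all $k\le l$ and $n-N^2\le j\le n$, with $t=(n-1-j)_+/N$. By (7), outside a negligible event all the martingale terms are at most $l\sqrt N\log N$. Under the hypothesis, all the terms $D$ are $O(L^3+LN^{1/4})$. Here steps more than $N^2$ in the past contribute $o(1)$ to (6), because $V\le N$. Lemma 3.6 now gives
$$Z_t^k(X_j)\le CN\rho^k+N^{0.6}. \tag{9}$$

We improve this for $Z_0^l(X_n)$ by bounding the conditional variances of its martingale. Consider the step from a time $j\ge n-N^2$. For each $i$, one of the vectors $u_i,v_i$ in $\Lambda(\theta)$ contains at least $L$ factors $W_t$. By (9), its entries sum to $O(N^{0.6})$. Each entry of $w_e$ has expectation $O(1/N)$, so (4) shows that $|\Lambda(\theta)|$ has conditional mean $O(LN^{-0.4})$.

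By Lemma 3.7(a,b) and the hypothesis on $V$, the same bound holds for the absolute increment of $Z_t^l$. That increment is also always $O(Le^{-\gamma(n-1-j)/N})$. Multiplying the two bounds and summing over $j$, we see that the conditional variances total at most $CL^2N^{0.6}\le N^{0.7}$. Earlier steps again contribute $o(1)$.

Freedman's inequality [15] applies to a martingale with increments bounded by $a$ and total conditional variance $\langle M\rangle$. It states that
$$\Pr(|M|\ge x,\ \langle M\rangle\le v)\le2e^{-x^2/(2v+2ax)}.$$
Take $x=N^{0.4}$, $v=N^{0.7}$ and $a=O(L)$. Outside a further negligible event, (5) gives $Z_0^l(X_n)\le2N^{0.4}$. Inserting this and (9) in (8) yields $V(X_n)\le C_0$. ∎

By induction, with all but negligible probability,
$$V(X_j)\le C_0\quad\text{for all }j\le N^3. \tag{10}$$
For later times we compare with a chain in which nothing is blocked.

Encode a population by its successor map $s$. This is a bijection from the $b$ starting positions together with $S$ onto $S$ together with the terminal labels. Let $G$ be the group of permutations of $S$ that preserve the classes, and put
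$$\Omega^+=\{\pi'\circ s_P\circ\pi^{-1}:\pi,\pi'\in G\}.$$
An element of $\Omega^+$ consists of $b$ rollouts and possibly some cycles. Let $\Omega\supseteq[P]$ be the set of elements without cycles.

Define $\chi_\pi^+s=\pi\circ s$ and $\nu_\pi s=\pi\circ s\circ\pi^{-1}$. On $\Omega$, the map $\chi_e^+:=\chi^+_{\tau_e}$ equals $\chi_e$ when the latter is unblocked, and creates a cycle otherwise. The *free chain* $X_n^+$ uses $\chi_e^+$ in place of $\chi_e$. It is the image of the random walk on $G\times G$ in which $\chi_e$ and $\nu_e$ act as multiplication by $(\tau_e,1)$ and $(\tau_e,\tau_e)$.

On each of the spaces $\Omega$, $\Omega^+$ and $G\times G$, let $T$ be the transition matrix, and put
$$\mathcal L_\chi=\frac1N\sum_e(I-\chi_e),\qquad\mathcal L_\nu=\frac1N\sum_e(I-\nu_e),\qquad\mathcal L=\mathcal L_\chi+\mathcal L_\nu .$$
The sums run over all pairs, similar or not. In all three spaces $\nu_\pi\chi_e\nu_\pi^{-1}=\chi_{\pi e}$. Scalar products give each point weight $1/|\Omega^+|$. The next lemma is a path comparison in the style of [13].

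**Lemma 3.9.** *On each of the three spaces, $\langle f,\mathcal Lf\rangle\le CN\langle f,(I-T)f\rangle$.*

*Proof.* Write $|\theta|=\|f\circ\theta-f\|$. This is subadditive under composition, and $|\theta|^2=2\langle f,(I-\theta)f\rangle$ for an involution $\theta$. Let $\nu_{xx}$ be the identity.

By Lemma 3.5(a), there is $t_0=t_0(K)$ such that any two rows of $\kappa=e^{-t_0\Delta_B}$ from one class have common mass at least $1/2$. Put $q(x)=\sum_z\kappa(x,z)|\nu_{xz}|^2$. Averaging the square of $|\nu_{xy}|\le2|\nu_{xz}|+|\nu_{zy}|$ over this common mass gives
$$|\nu_{xy}|^2\le16(q(x)+q(y)). \tag{11}$$
The kernel $\kappa$ describes a Poisson$(Kt_0)$ number of steps of the doubly stochastic matrix $I-\Delta_B/K$. The transposition of the endpoints of a walk is a product of the transpositions of its steps, each used at most twice. By Cauchy–Schwarz,
$$\sum_xq(x)\le C\sum_eB(e)|\nu_e|^2 .$$

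If $e,e'$ lie in one class, then $\chi_e$ is conjugate to $\chi_{e'}$ by a product of at most two swaps within $e\cup e'$. Hence
$$|\chi_e|^2\le C\Big(|\chi_{e'}|^2+\sum_{x\in e\cup e'}q(x)\Big).$$
Average this over $e'$ with weights $A(e')$. By (R2), their total in each class is at least $cN$. Summing the result and (11) over all pairs gives
$$\sum_e(|\chi_e|^2+|\nu_e|^2)\le CN\sum_e\big(A(e)|\chi_e|^2+B(e)|\nu_e|^2\big),$$
as required. ∎

We use the following result of Diaconis and Shahshahani [12]. Let $T_d$ be the walk on the symmetric group $S_d$ that gives probability $1/d$ to the identity and $2/d^2$ to each transposition. Its spectral gap is $2/d$. Its eigenvalues $\beta$, with multiplicity, satisfy $\sum\beta^{2j}\le C$ for $j\ge d\log d$, with an absolute constant $C$.

**Lemma 3.10.** *The operator $\mathcal L$ on $\Omega^+$ has spectral gap at least $c$. There are also $n_1=O(N\log N)$ and an event $\mathcal G$ with negligible complement such that*
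$$\Pr(X_n=Q,\ \mathcal G)\le N^C/|\Omega^+|\qquad(n\ge n_1,\ Q\in\Omega).$$

*Proof.* The group $G\times G$ is a product of at most $2K^2$ symmetric groups $S_d$, with $N/K^2\le d\le N$. Since $(1,\tau)=(\tau,1)(\tau,\tau)$, we have $\mathcal L\ge cN\sum(I-T_d)$ as quadratic forms, where the sum is over the factors. This gives the gap on $G\times G$, and hence on its quotient $\Omega^+$.

By Lemma 3.9, $I-T\ge c\sum(I-T_d)$ on $G\times G$. By (R2), $T\ge(2/K-1)I$. The min–max principle gives
$$\operatorname{tr}T^n\le\prod_{\text{factors}}\sum_\beta e^{-cn(1-\beta)}+|G|^2(1-2/K)^n .$$
Now $e^{-cn(1-\beta)}$ is at most $\beta^{cn/2}$ when $\beta\ge1/2$, and at most $e^{-cn/2}$ otherwise. Also $|G|\le N^N$. So $\operatorname{tr}T^{n_1}\le C$ for a suitable even $n_1=O(N\log N)$. The matrix $T^{n_1}$ is positive semidefinite with constant diagonal, so all its entries are at most $C/|G|^2$. Therefore $\Pr(X^+_{n_1}=Q)\le C/|\Omega^+|$.

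Let $\mathcal G$ be the event that $V(X_j)\le C_0$ for all $j<n_1$. Its complement is negligible by (10). The two chains have the same transition probabilities between distinct elements of $\Omega$. The probability of staying at $Q$ is larger for $X$ by a factor of at most $1+K^2V(Q)/N$.

Thus a trajectory in $\mathcal G$ is at most $(1+K^2C_0/N)^{n_1}\le N^C$ times as likely for $X$ as for $X^+$. This proves the bound at time $n_1$. It persists afterwards because $T$ is doubly stochastic. ∎

Put $\ell=\lceil\log^2N\rceil$. Call an element of $\Omega^+$ *tame* if it has at most $\ell$ cycles, and each of its rollouts and cycles has at most $\ell$ states.

**Lemma 3.11.** *For $k\le\sqrt N$, the fraction of elements of $\Omega^+$ having a rollout or cycle with at least $k$ states is at most $CN\rho^k$. The fraction that are not tame is negligible.*

*Proof.* Up to a relabelling of states, a uniform element is $s=\pi\circ s_P$ with $\pi$ uniform in $G$. Take distinct states $x_1,\dots,x_k$ and distinct states $y_1,\dots,y_k$. Then
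$$\Pr(s(x_i)=y_i\text{ for all }i)\le(1-kK^2/N)^{-k}\prod_i(\sigma_P\Pi)(x_i,y_i)\le C\prod_i(\sigma_P\Pi)(x_i,y_i).$$
Summing over paths and using Lemma 3.6 with $t=\infty$ proves the first claim.

The entries of $(\sigma_P\Pi)^j$ are at most $K^2/N$, so its trace is at most $K^2$. The expected number of sets of $\ell$ cycles, each of length at most $\ell$, is therefore at most $C(\sum_{j\le\ell}K^2/j)^\ell/\ell!$. This is negligible. ∎

*Proof of Theorem 3.1.* By Lemmas 3.10 and 3.11, $\Pr(V(X_j)>N^{1/4})$ is negligible for every $j\ge n_1$. Lemma 3.8 then shows that $\Pr(V(X_n)>C_0)$ is negligible for every $n>N^3$. For the other $n$ we have (10). Since $V\le N$, it follows that
$$\sup_n\mathbb EV(X_n)^2\le C .$$
This bound is trivial for bounded $N$, so it holds for all $N$.

By (6), $(\mathbb ED^2)^{1/2}\le Ck^3$. Apply (5) with $t=0$ and $g_i=\mathbf 1_{O_i}$. Then $U_0(X_n)=b\varphi_h(X_n)$ and $U_{n/N}(P)=bF_{n/N}(h)$. Both estimates follow from $\mathbb EM=0$, (7) and $b\ge N/K$. The assertions about $F_\infty$ were proved after Lemma 3.5. ∎

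*Proof of Corollary 3.3.* Inflation replaces $d_t$, $R_t$, $\sigma_P$, $p_P$, $z_P$ and $b$ by $d_t\otimes\mathbf 1$, $R_t\otimes E_m$, $\sigma_P\otimes I$, $p_P\otimes\mathbf 1$, $z_P\otimes\mathbf 1$ and $mb$. This leaves (1) unchanged. Now average Theorem 3.1 over time. ∎

*Proof of Corollary 3.4.* The total payoff is the sum over $k$ of the counts $U_0(X_n)$ of length $k$ with all $g_i=\mathbf 1$. Take $L=O(\log(2N))$ with $N\rho^L\le1$. By (5), the terms with $k\le L$ have total bias $O(L^4)$. The other terms sum to at most $Z_0^L(X_n)$, whose mean is $O(L^3)$. By Lemma 3.6, the corresponding tail of the Neumann series is $O(1)$. ∎

### 3.7 Deriving Theorem 3.2

For $f:\Omega\to\mathbb R$, put $\operatorname{Var}f=\min_a\|f-a\|^2$. We shall prove a weak Poincaré inequality in the sense of [16]. The first step adapts Caputo's reduction to triangles [14] to blocked crossovers.

**Lemma 3.12.** *On $\Omega$ we have $\|\mathcal Lf\|^2\ge\langle f,\mathcal Lf\rangle/(2K^2)-\delta\|f\|_\infty^2$, where $\delta=Ce^{-cN^{1/4}}$.*

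*Proof.* Write $\nabla_e=f-f\circ\chi_e$, so that $N^2\|\mathcal L_\chi f\|^2=\sum_{e,e'}\langle\nabla_e,\nabla_{e'}\rangle$. We discard the terms with $e=e'$, which are nonnegative.

For $e\ne e'$, let $\Omega_{e,e'}$ be the set of populations where both crossovers are unblocked and do not join the same two rollouts. There, each of the two pairs has exactly one state in a rollout that the other crossover leaves intact. So $\Omega_{e,e'}$ is invariant under both crossovers.

If $e$ and $e'$ are disjoint, then $I-\chi_e$ and $I-\chi_{e'}$ are commuting positive semidefinite operators on $\Omega_{e,e'}$. This set therefore makes a nonnegative contribution.

If $e\cup e'$ is a triple $\Gamma$, then $\Omega_{e,e'}$ is the set $\Omega_\Gamma$ where the three states lie in three different rollouts. The three crossovers generate an action of $S_3$ on it. The operator $\mathcal A=\sum_{e\subset\Gamma}(I-\chi_e)$ thus has eigenvalues in $\{0,3,6\}$. The six terms with distinct $e,e'\subset\Gamma$ contribute, on $\Omega_\Gamma$,
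$$\langle f,(\mathcal A^2-2\mathcal A)f\rangle\ge\langle f,\mathcal Af\rangle=\tfrac12\sum_{e\subset\Gamma}\|\nabla_e\|^2 .$$
If $H(Q)$ is the largest height in $Q$, an unblocked pair belongs to at least $N/K^2-2H(Q)$ triples with $Q\in\Omega_\Gamma$.

Outside $\Omega_{e,e'}$, the product $\nabla_e\nabla_{e'}$ vanishes unless both pairs join the same two rollouts. Each $e$ has at most $H(Q)^2$ such partners, and $|\nabla_e\nabla_{e'}|\le(\nabla_e^2+\nabla_{e'}^2)/2$. Altogether,
$$N^2\|\mathcal L_\chi f\|^2\ge\frac1{|\Omega^+|}\sum_{Q\in\Omega}\sum_e\nabla_e(Q)^2\Big(\frac N{2K^2}-H(Q)-H(Q)^2\Big).$$
The bracket is at least $N/(4K^2)$ when $H(Q)\le N^{1/4}$. Lemma 3.11 bounds the contribution of the other populations. Since $\langle f,\mathcal L_\chi f\rangle=(2N)^{-1}\sum_e\|\nabla_e\|^2$, the claim follows for $\mathcal L_\chi$.

The same calculation, with no exceptional cases, proves it for $\mathcal L_\nu$. These two operators are positive semidefinite, and they commute because $\nu_\pi\chi_e\nu_\pi^{-1}=\chi_{\pi e}$. Hence $\|\mathcal Lf\|^2\ge\|\mathcal L_\chi f\|^2+\|\mathcal L_\nu f\|^2$. ∎

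This lemma does not exclude extremely slow modes. A crude bound is enough to deal with them.

**Lemma 3.13.** *On $\Omega$ we have $\operatorname{Var}f\le e^{C\log^3N}\langle f,\mathcal Lf\rangle+\varepsilon\|f\|_\infty^2$, with $\varepsilon$ negligible.*

*Proof.* We first connect nearby populations. Suppose that $Q$ and $Q'=\chi_\pi^+Q$ belong to $\Omega$, that $Q$ has heights at most $2\ell$, and that $\pi$ moves a set $I$ of at most $4\ell+2$ states. We claim that $3|I|$ unblocked crossovers suffice to pass from $Q$ to $Q'$.

The rollouts of $Q$ that avoid $I$ are also rollouts of $Q'$. For each $x\in I$, choose a state $y_x$ of its class in one of them, using a different rollout for each $x$. This is possible because classes have at least $N/K^2$ states. Put $w=\prod_x\tau_{\{x,y_x\}}$.

Apply the crossovers at $\{x,y_x\}$ in turn, to $Q$ and also to $Q'$. None is blocked, since the rollout of $y_x$ is untouched until its turn. We reach $\chi_w^+Q$ and $\chi_w^+Q'$. These differ by $\chi^+_{w\pi w}$, which is a product of at most $|I|$ crossovers among the states $y_x$. None of these moves alters the suffix beginning at any $y_x$. So those states stay in different rollouts, and these crossovers are unblocked too. This proves the claim.

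Next we define a map $\psi:\Omega^+\to\Omega$ that fixes $\Omega$. For tame $s$, insert each cycle into a different rollout by one operator $\chi_e^+$. The class sizes again allow this. The result $\psi(s)$ has heights at most $2\ell$, and equals $\chi^+_\pi s$ for some $\pi$ moving at most $2\ell$ states. Send all remaining elements to $P$.

Let $s$ and $s'$ be tame. If $s'=\chi_e^+s$, then $\psi(s')$ differs from $\psi(s)$ by a permutation as in the claim. If $s'=\nu_es$, the same is true of $\psi(s')$ and $\nu_e\psi(s)$. In both cases a path of $O(\ell)$ moves in $\Omega$ joins $\psi(s)$ to $\psi(s')$.

Every population on that path is within $O(\ell)$ free moves of $s$. So each move of $\Omega$ is used by at most $N^{C\ell}$ paths. By the gap in Lemma 3.10,
$$\operatorname{Var}f\le C\langle f\circ\psi,\mathcal L(f\circ\psi)\rangle_{\Omega^+}.$$
Bound the terms with two tame endpoints by Cauchy–Schwarz along the paths, and bound the others by Lemma 3.11. ∎

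*Proof of Theorem 3.2.* Let $\|f\|_\infty=1$, $f_t=e^{-t\mathcal L}f$ and $\mathcal E(t)=\langle f_t,\mathcal Lf_t\rangle$. Then $\|f_t\|_\infty\le1$ and $\mathcal E(0)\le2N$. Since $\mathcal E'(t)=-2\|\mathcal Lf_t\|^2$, Lemma 3.12 gives
$$\mathcal E(t)\le e^{-t/K^2}\mathcal E(0)+2K^2\delta .$$
By Lemma 3.13, $\operatorname{Var}f_N$ is therefore negligible. Also
$$\operatorname{Var}f-\operatorname{Var}f_N=2\int_0^N\mathcal E(t)\,dt\le2K^2\mathcal E(0)+4K^2N\delta .$$
With Lemma 3.9 we obtain, for every $f$ and a negligible $\varepsilon$,
$$\operatorname{Var}f\le CN\langle f,(I-T)f\rangle+\varepsilon\|f\|_\infty^2 .$$
By (R2), $I-T^2\ge(2/K)(I-T)$. Iterating the last inequality gives
$$\operatorname{Var}T^nf\le(e^{-cn/N}+\varepsilon)\|f\|_\infty^2 .$$

Apply this to $f(Q)=|\Omega^+|\Pr(X_{n_1}=Q,\mathcal G)$, which is at most $N^C$ by Lemma 3.10. By Cauchy–Schwarz, the distance of $X_{n_1+n}$ from the uniform distribution on $\Omega$ is at most $N^Ce^{-cn/N}$ plus a negligible term. For $n\ge CN\log N$ this is at most $1/(2N)$. As the chain stays in $[P]$, that set contains all but a fraction $1/(2N)$ of $\Omega$. The upper bound follows.

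For the lower bound, let $\Xi(Q)$ count the terminal labels that are preceded by the same state in $Q$ as in $P$. The set $[P]$ is invariant under all the relabellings $\nu_\pi$. So the mean of $\Xi$ on $[P]$ is at most $bK^2/N\le K^2$.

Crossovers never change the state before a terminal label. Thus $\Xi(X_n)$ is at least the number of last states of $P$ that have not been swapped. A given state is swapped with probability at most $K/N$ per step. For $n\le N\log N/(4K)$, it remains unswapped with probability at least $N^{-1/2}$.

Two given states are swapped with each other with probability at most $K/N^2$ per step. Their joint probability of remaining unswapped is therefore at most $(1+2K/N^2)^n=1+o(1)$ times the product of their separate probabilities. By Chebyshev's inequality, $\Xi(X_n)\ge\sqrt N/(2K)$ with probability $1-o(1)$. By Markov's inequality, this event has probability $o(1)$ under the uniform distribution on $[P]$. ∎

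## 4 Conclusions

The Geiringer-like theorem for set covers is the endpoint of an explicit curve $F_t$ that starts at the sampled frequencies. Recombination follows this curve at all times, with bias of the optimal order $1/N$, and inflation is not needed. The number of recombinations thus acts as a smoothing parameter for action values, which can be computed from Corollary 3.4 without running the chain.

We have not optimized the dependence of the constants on $K$. The mixing bound concerns the given regular population, not the worst starting point in $[P]$. Whether the chain has a cutoff, and at what multiple of $N\log N$, remains open.
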